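\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Uin}{U^{\mathrm{in}}}
\newcommand{\Uout}{U^{\mathrm{out}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Bidding games that approximate a prescribed flow]{Two-node bidding
games whose gradient dynamic approximates a prescribed flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91B26; Secondary 91A26, 37N40}
\keywords{Bayesian games, Bidding games, Chaos, Electricity markets,
Gradient dynamics.}

\begin{abstract}
Heymann and Jofr\'e showed that a gradient dynamic started from truthful bids
converges in a two-node electricity market when the range of bids is narrow. We
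show that this does not extend to wide ranges, where a producer can be priced
out. Fix the resistance $r$ and the demand $d$, with $0<2rd<1$, a continuous
vector field $f$ with $f(w)+w$ bounded, and an accuracy. If the cost interval is
wide enough, there is a smooth positive density of i.i.d.\ costs for which an
affine image of finitely many bids, after a transient and in rescaled time,
solves $w'=f(w)$ to that accuracy forever. Any fixed interval is wide enough
when $rd$ is small. We deduce examples with robust oscillations, with chaos, and
with divergent time averages.
\end{abstract}

\maketitle

\section{Introduction}

Producers who compete on price without knowing each other's costs play a
Bayesian game, and its equilibria seldom have a closed form. One way to look for
them is to let each type start at its cost and move its bid along the derivative
of its expected profit. Heymann and Jofr\'e \cite{HJ} proved that this dynamic
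converges under increasing differences, concavity and some regularity
conditions. Their leading example is an electricity market with two nodes and
quadratic losses. They report that the dynamic also behaves well outside their
hypotheses, and suggest that these could be weakened.

Does the dynamic always converge in that market? If not, how complicated can the
bids be? Does averaging over time help? We show that, on a wide enough cost
interval, the cost density can make the bids follow an essentially arbitrary
differential equation. We first place this among earlier results.

\textbf{Complementarities and corner solutions.}
Monotone adjustment converges in games with strategic complementarities
\cite{MR,VZV}. The electricity market has a ratio $\rho>1$, determined by the
losses, such that a producer who bids more than $\rho$ times his rival sells
nothing. To obtain complementarities, \cite{HJ} assumes that the ratio of the
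largest to the smallest admissible bid is at most $\rho$ and less than $2$.
Corners are known to matter elsewhere: Hurkens \cite{Hu} shows that the kink of
a linear demand creates multiple equilibria in Cournot games with private costs.

\textbf{Gradient dynamics in auctions.}
Without losses the market is a Bertrand duopoly, or a first-price auction.
Bichler, Hierhager and H\"ohener \cite{BHH} proved that symmetric gradient play,
in the viscosity sense, then converges for every continuous positive density.
Bichler et al.\ \cite{BLOPW} ask whether other auction games can have limit
cycles.

\textbf{Realization of arbitrary dynamics.}
Prescribed dynamics have been embedded in the Walrasian t\^atonnement \cite{De},
in competing species \cite{Sm}, in scalar parabolic equations \cite{Po}, in
recurrent neural networks \cite{FN} and in the replicator dynamics of matrix
games \cite{AFP}. The closest results concern autobidding. Paes Leme et al.\
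\cite{PL} simulate linear systems and Boolean gates. Anagnostides et al.\
\cite{AGPS} simulate a class of nonlinear systems that contains Chua's circuit.
They use a fast negation gadget and encode a nonlinearity in a density of items;
our inhibitors and shapers play similar roles. In \cite{AFP,PL,AGPS} one designs
a payoff matrix, or a network of bidders and items.

\textbf{Contributions.}
Here the allocation rule is that of \cite{HJ}, there are two symmetric
producers, and the initial bids are truthful. Only the cost distribution is
chosen. We first show that the dynamic remains well posed when corner solutions
are allowed. We then show that it can approximately solve any equation
$w'=f(w)$, with $f$ continuous and $f(w)+w$ bounded, once the ratio of the
extreme costs is at least $\rho^N$. The exponent $N$ depends on the target and
the accuracy, but not on the market. In particular, there is an absolute
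constant $N_0$ such that convergence fails for an open set of densities as soon
as the cost ratio reaches $\rho^{N_0}$. Since $\rho\to1$ as the losses vanish,
the theorem of \cite{BHH} has no analogue valid for all densities at any small
positive level of losses. Our densities depend on the losses and are very
uneven, and the oscillations are small and slow (see \S\ref{sec:remarks}).

Section \ref{sec:game} states the results. In \S\ref{sec:application} we derive
oscillations and chaos from the main theorem. Well-posedness is proved in
\S\ref{sec:existence}, and the main theorem in \S\ref{sec:programs} and
\S\ref{sec:density}.

\section{Game presentation and main results}\label{sec:game}

\subsection{Definitions}
We write $[u]_a^b=\min(b,\max(a,u))$.

\begin{definition}[Admissible field]
A continuous map $f:\R^n\to\R^n$ is admissible if $f(w)+w$ is bounded.
\end{definition}

Every continuous vector field on a compact set extends to an admissible one.

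\begin{definition}[Approximate solution]
A $C^1$ curve $w:[0,\infty)\to\R^n$ is a $\delta$-solution of $f$ from $w^0$ if
$|w(0)-w^0|\le\delta$ and $|w'(\tau)-f(w(\tau))|\le\delta$ for all $\tau\ge0$.
\end{definition}

\subsection{Game presentation}
Each of two nodes has one producer and a demand $d>0$. The line between them
loses $r$ times the square of the flow. Throughout, $0<2rd<1$, and
\[
\kappa=\tfrac12\sqrt{1-2rd},\qquad \rho=\frac{1-\kappa}{\kappa}>1 .
\]
Completing the square in the formula of \cite[\S3]{HJ}, a producer who bids $x$
against $y$ is asked to produce
\[
K(x,y)=\frac2r\left(\Big(\Big[\frac{y}{x+y}\Big]_\kappa^{1-\kappa}\Big)^2
-\kappa^2\right).
\]
With cost $c$ he earns $\pi(x,y,c)=(x-c)K(x,y)$. We call $(x/\rho,\rho x)$ the
\emph{window} of $x$. Both producers are dispatched exactly when $y$ lies in it.
Subscripts denote derivatives, and we set $K_x=0$ on the edges of the window.

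The costs are independent, with a common density $p$ on $\T=[c_*,c^*]$, where
$c_*>0$. Bids lie in $\B=[c_*,b^*]$, where $b^*>c^*/(1-2rd)$. The dynamic of
\cite[Theorem 3]{HJ} is
\begin{equation}\label{eq:dyn}
\partial_t\sigma^i(c,t)=\int_\T
\pi_x\big(\sigma^i(c,t),\sigma^{-i}(c',t),c\big)p(c')\dd c',
\qquad \sigma^i(c,0)=c .
\end{equation}
A solution is a pair of measurable $\B$-valued functions that satisfy the
integral form of \eqref{eq:dyn} for every $c\in\T$.

\subsection{Main results}

\begin{theorem}[Existence of the dynamic]\label{th:existence}
For every bounded density $p$, \eqref{eq:dyn} has exactly one solution on
$[0,\infty)$. It satisfies $\sigma^1=\sigma^2=\sigma$ and
$c\le\sigma\le c^*/(1-2rd)$. It is continuous, $C^1$ in $t$ and strictly
increasing in $c$. On bounded time intervals, the map $p\mapsto\sigma$ is
continuous from the $L^1$ norm to the uniform norm.
\end{theorem}

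\begin{theorem}[Prescribed dynamics]\label{th:main}
Let $f$ be admissible, $w^0\in\R^n$ and $\delta>0$. There is an integer $N$ with
the following property. Whenever $0<2rd<1$ and $c^*/c_*\ge\rho^N$, there exist
\begin{itemize}
\item a $C^\infty$ density $p_0$ on $\T$ and numbers $\varepsilon,t_*,S>0$,
\item nonempty open intervals $\T_0,\dots,\T_n\subset\T$ and an affine map
$\Phi:\R^{n+1}\to\R^n$,
\end{itemize}
such that, for every bounded density $p$ with $\|p-p_0\|_1\le\varepsilon$ and
all $c_i\in\T_i$,
\[
w(\tau)=\Phi\big(\sigma(c_0,t_*+S\tau),\dots,\sigma(c_n,t_*+S\tau)\big)
\]
is a $\delta$-solution of $f$ from $w^0$.

If $w^0$ depends continuously on a parameter $\omega$ in a compact interval, one
can take $N$, $\varepsilon$ and the $\T_i$ independent of $\omega$, and $p_0$
(in $L^1$), $t_*$, $S$ and $\Phi$ continuous in $\omega$.
\end{theorem}

Mixing $p_0$ with weight $\varepsilon/2$ of the uniform density gives a smooth
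positive density to which the theorem applies.

\begin{theorem}[Oscillations and chaos]\label{th:chaos}
There is an absolute constant $N_0$ such that the following hold whenever
$0<2rd<1$ and $c^*/c_*\ge\rho^{N_0}$.
\begin{enumerate}
\item There is a nonempty $L^1$-open set of bounded densities for each of which
the bids of an interval of types have no limit as $t\to\infty$.
\item For every real $\Theta$ there are a smooth positive density, a
complex-valued affine function $Z(t)$ of the bids of seven types, and times
$t_k$ with gaps bounded above and away from zero, such that
$|Z(t_k)-e^{\mathrm{i}2^k\Theta}|\le1/10$ for all $k\ge0$.
\item For some smooth positive density and some type $c$, the average
$\frac1t\int_0^t\sigma(c,s)\dd s$ has no limit.
\end{enumerate}
\end{theorem}

On a fixed interval $\T$, the hypotheses of both theorems hold for all
sufficiently small $rd>0$.

\section{Application}\label{sec:application}

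\begin{proof}[Proof of Theorem \ref{th:chaos}]
On $\mathbb C^3=\R^6$ take an admissible field given in a large ball by
\begin{align*}
z'&=(\mathrm i+1-|z|)z,\\
z_1'&=10\,(\operatorname{Im}z)_-\,(z_2-z_1),\\
z_2'&=10\,(\operatorname{Im}z)_+\big(z_1^2/\max(|z_1|^2,\tfrac14)-z_2\big),
\end{align*}
where $u_\pm=\max(\pm u,0)$. Let
$w^0=(1,e^{\mathrm i\omega},e^{\mathrm i\omega})$ for $\omega\in[-1,8]$. Apply
Theorem \ref{th:main} with a small absolute $\delta$, and let $N_0$ be the
resulting $N$.

Along a $\delta$-solution, $|z|=1+O(\delta)$ and $\arg z$ increases at speed
$1+O(\delta)$. So $w$ has no limit, for any choice of the $c_i$. Hence one of
the intervals $\T_i$ contains no type whose bid converges. This proves (1).

Now fix the $c_i$ and use the smooth positive mixtures described above. By
Theorem \ref{th:existence}, $w$ is continuous in $(\omega,\tau)$. Let
$\tau_0=0$, and let $\tau_k$ be the time at which the lifted argument of $z$
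equals $2\pi k$. These times are continuous in $\omega$.

During the first half of a turn, $z_1$ moves by $O(\delta)$, and the distance
from $z_2$ to its target is multiplied by $e^{-20}$, up to $O(\delta)$. During
the second half the roles are exchanged. By induction the curve stays in the
large ball, and $Z_k=z_1(\tau_k)$ satisfies
\[
\big|Z_{k+1}-(Z_k/|Z_k|)^2\big|\le10^{-3}.
\]
We can therefore choose arguments $\varphi_k(\omega)$ of $Z_k$, continuous in
$\omega$, with $|\varphi_0-\omega|\le10^{-2}$ and
$|\varphi_{k+1}-2\varphi_k|\le10^{-2}$. Then $2^{-k}\varphi_k$ converges
uniformly to a continuous function $\Theta(\omega)$, and
$|\varphi_k-2^k\Theta(\omega)|\le10^{-2}$. Since $\Theta(-1)<0$ and
$\Theta(8)>2\pi$, every angle is attained. This proves (2), with $Z=z_1$.

For (3), let the binary expansion of $\Theta/2\pi$ alternate between strings
$00\dots0$ and $0101\dots01$, where the length of each string divided by the
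total preceding length tends to infinity. On $[\tau_k,\tau_{k+1}]$, $z_1$ stays
within $10^{-2}$ of the segment $[Z_k,Z_{k+1}]$. So, except for a bounded number
of turns per string, $\operatorname{Re}z_1\ge0.8$ along strings of the first
kind and $\operatorname{Re}z_1\le-0.3$ along those of the second. The time
average of $z_1$ has no limit, so neither does that of one of the seven bids.
\end{proof}

\section{Existence of the dynamic}\label{sec:existence}

\subsection{Preliminary computations}
The function $xK_x$ depends only on $x/y$ and jumps only at the edges of the
window. Hence there are constants $\alpha_1,\alpha_2>0$ and a locally Lipschitz
function $H$ such that
\begin{equation}\label{eq:split}
\pi_x(x,y,c)=H(x,y,c)-\Big(1-\frac cx\Big)
\big(\alpha_1\mathbf 1_{y>x/\rho}+\alpha_2\mathbf 1_{y<\rho x}\big).
\end{equation}
Inside the window, with $s=y/(x+y)$,
\begin{equation}\label{eq:markup}
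\frac{K}{|K_x|}=x\,\frac{1-\kappa^2/s^2}{2(1-s)} .
\end{equation}
This is strictly increasing in $y$. It equals $2rd\,x$ at $y=x$, and
$(\rho y-x)(1+O(\rho y-x))$ near the lower edge. At $y=x$ we also have
\begin{equation}\label{eq:diag}
\pi_x=d-\frac{x-c}{2rx},\qquad
\pi_{xx}=-\frac{x+3c}{4rx^2},\qquad \pi_{xy}=\frac{x+c}{4rx^2}.
\end{equation}

\subsection{Proof of Theorem \ref{th:existence}}
\begin{proof}
Let $V[\sigma,p](x,c)$ be the marginal profit against a strategy $\sigma$.
Suppose that the difference quotients of $\sigma$ are at least $\ell>0$; we say
that its slope is at least $\ell$. The distribution function $\Gamma$ of its
bids is then $\|p\|_\infty/\ell$-Lipschitz. By \eqref{eq:split}, on compact sets
of positive bids and for any measurable $\tilde\sigma$,
\begin{equation}\label{eq:lip}
|V[\sigma,p](x,c)-V[\tilde\sigma,\tilde p](\tilde x,c)|
\le C\big(|x-\tilde x|+\|\sigma-\tilde\sigma\|_\infty+\|p-\tilde p\|_1\big),
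\end{equation}
where $C$ depends on $\|p\|_\infty/\ell$. Also, $V$ is Lipschitz and
nondecreasing in $c$.

Start from a continuous strategy of slope at least $2\ell$. Against a continuous
path of strategies of slope at least $\ell$, the gap $\Delta$ between the bids
of two types obeys $\Delta'\ge-C\Delta$. So the response has slope at least
$\ell$ for a short time. By \eqref{eq:lip}, Picard iteration gives a symmetric
solution for a time that is bounded below in terms of $\ell$.

Along this solution $\sigma\ge c$, because $V\ge0$ for $x\le c$. The type $c^*$
has the highest bid, so by \eqref{eq:markup} its marginal profit is nonpositive
above $c^*/(1-2rd)$. This gives the stated bounds.

Suppose that the maximal existence time $T$ is finite. Speeds are bounded, so
$\sigma(\cdot,t)$ has a uniform limit $\sigma_T$. Call $b$ \emph{good} if the
slope on $\{\sigma_T\ge b\}$ is bounded away from zero for $t<T$. Every $b>b^*$
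is good.

Let $b$ be good and $t$ close to $T$. Types in $\{\sigma_T\ge b\rho^{-1/2}\}$
have $\rho\sigma\ge b\rho^{1/4}$, and all bids above $b\rho^{1/4}$ come from
$\{\sigma_T\ge b\}$. So, for these types, the term of $V$ containing
$\Gamma(\rho x)$ is uniformly Lipschitz in $x$. The nondecreasing function
$\Gamma(x/\rho)$ enters $V$ with a nonnegative Lipschitz coefficient. Thus
$\Delta'\ge-C\Delta$ with a uniform $C$, and $b\rho^{-1/2}$ is good. After
finitely many steps $c_*$ is good, and the solution extends past $T$, a
contradiction.

Finally, \eqref{eq:lip} requires regularity of only one of the two strategies.
Gronwall's lemma therefore gives uniqueness among all solutions, symmetric or
not, and continuity in $p$.
\end{proof}

\section{From programs to differential equations}\label{sec:programs}

We will place small groups of types near the bids $\rho^k$, and call $k$ their
\emph{level}. The window of such a group contains all of level $k$, the lower
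part of level $k+1$ and the upper part of level $k-1$. If the groups are listed
by their offset from $\rho^k$, they interact like the instructions of a program.

\subsection{Preliminary results}

\begin{definition}[Program]
A program is a finite sequence of instructions acting on real registers $U_k$,
$k\in\mathbb Z$. An instruction of level $k$ is either
\begin{itemize}
\item a \emph{gate}: $U_k\leftarrow U_k+[\gamma A+\beta]_a^b$, where
$A=U_{k+1}-U_{k-1}$ is its \emph{input}, and $\gamma>0$, $\beta\in\R$ and
$a\le0<b$ are constants; or
\item a \emph{copy}: $U_k\leftarrow U_{k-2}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:program}
Let $k_i=k_0+4i$. Suppose that registers $k_0,\dots,k_n$ hold the coordinates of
a point $u$ of a given cube, and that the others hold zero. Let
$\Psi_1,\dots,\Psi_n$ be linear combinations of $n'$ functions of the form
$[\text{affine function of }u]_0^1$. Then some program ends with $\Psi_i(u)$ in
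register $k_i$ for $1\le i\le n$, and zero elsewhere. It uses only registers
whose distance to $k_0$ is bounded in terms of $n$ and $n'$.
\end{lemma}

\begin{proof}
View the data as a list of entries separated by zeros. All values are bounded,
so a gate with a large range acts as an affine map. Let $u$ be an entry in
register $k$.

If registers $k-1$ and $k-2$ are zero, a gate at $k-1$ followed by a copy at $k$
replaces $u$ by $[\gamma u+\beta]_a^b$ in register $k-1$. If registers $k+1$ and
$k\pm2$ are zero, a gate at $k+1$ followed by a copy at $k$ replaces $u$ by $-u$
in register $k+1$. So we can spread the entries, move them, change their signs,
and apply affine maps and truncations to them.

A copy at $k+2$, followed by a downward move of the original, duplicates an
entry. If the next entry $u'$ has been brought down to $k+2$, a gate at $k+1$
followed by copies at $k$ and $k+2$ replaces $(u,u')$ by $u'-u$. Adjacent entries
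can then be exchanged:
\[
(u,u')\to(u,u,u',u')\to(u,u'-u,u')\to(u,u'-u,u'-u,u')\to(u',u).
\]
These operations compute $\Psi$ in a number of steps bounded in terms of $n$ and
$n'$. Copies erase the entries that are no longer needed.
\end{proof}

The market executes a program only approximately, and it feeds the final values
of the registers back into the initial ones. To describe this, set
\[
j=\Big(\frac{1+\rho}{2\sqrt\rho}\Big)^3 .
\]
Take a program whose levels are at least $4$, and assign an arbitrary real
\emph{output} to each instruction. Let $T_k$ be the sum of the outputs of level
$k$. At a given point of the program, let $P_k$ be the sum of those that precede
it. Define
\[
\Uin_k=0\quad(k\le4),\qquad
\Uin_{k+1}=\Uin_{k-1}+jT_k+T_{k-1},\qquad U_k=\Uin_k+P_k .
\]
Thus each instruction adds its output to its register. At every point of the
program,
\begin{equation}\label{eq:input}
U_{k+1}-U_{k-1}=P_{k+1}+jT_k+(T_{k-1}-P_{k-1}),
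\end{equation}
and the final values $\Uout_k=\Uin_k+T_k$ satisfy
\begin{equation}\label{eq:wrap}
\Uin_{k+1}=j(\Uout_k-\Uin_k)+\Uout_{k-1}.
\end{equation}
The next result is proved in \S\ref{sec:density}.

\begin{proposition}\label{prop:run}
Fix $r$ and $d$, a program with levels in $[4,\bar k]$ in which some gates are
declared \emph{slow}, and $\T\supset[\rho^{-2},\rho^{\bar k+1}]$. There is a
constant $C_0$ such that, for every small $h>0$, one can find a smooth density
$p_0$, numbers $\varepsilon,S>0$ and, for each gate, an open interval of costs
(its types) and an affine function $v$ of the bid, with the following property.

If $p$ is a bounded density with $\|p-p_0\|_1\le\varepsilon$, then at each time
$\tau=t/S\ge2h$ the instructions can be assigned outputs of size at most $C_0$
such that:
\begin{itemize}
\item[(a)] Every type of a gate has $v\in[a-h,b+h]$. The output of the gate is a
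fixed average of $[v]_a^b$ over its types. For a slow gate, $|v-a|\le C_0h$ at
$\tau=2h$.
\item[(b)] Every type of a gate with input $A$ satisfies
\[
\mathrm dv/\mathrm d\tau=\nu(\gamma A+\beta-v+e_1)+e_2,\qquad |e_1|\le h.
\]
Here $\nu=1$ for slow gates and $\nu=1/h$ for the others. The term $e_2$
vanishes when $v\in[a,b]$ and points towards $[a,b]$ otherwise.
\item[(c)] Just after a copy of level $k$, $|U_k-U_{k-2}|\le C_0h$.
\end{itemize}
If the constant $\beta$ of one gate ranges over a compact interval, then $p_0$
(in $L^1$) and $S$ can be taken continuous in it, with the other data fixed.
\end{proposition}

We also use Cybenko's theorem \cite{Cy} in the following form: linear
combinations of the functions $[\text{affine}]_0^1$ are uniformly dense in the
continuous functions on a cube. Its use to approximate vector fields follows
\cite{FN}.

\subsection{Proof of Theorem \ref{th:main}}
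\begin{proof}
Translate so that $w^0=0$, and assume $\delta\le1$. Put $G(w)=f(w)+w$ and
$M=2\sup|G|+4$. Choose $\tilde G$ of Cybenko's form within $\delta/2$ of $G$ on
$[-M,M]^n$.

Let $k_i=k_0+4i$ with $k_0$ even. Suppose that $\Uout$ vanishes outside
$k_1,\dots,k_n$. By \eqref{eq:wrap}, the vector
$(\Uin_{k_i+1}-\Uin_{k_i-1})_{1\le i\le n}$ is then the image of
$(\Uout_{k_i})_{1\le i\le n}$ under a lower triangular matrix $\mathcal M$. This
matrix has diagonal entries $j$ and does not depend on $k_0$. Consider the
following program.
\begin{enumerate}
\item Copies at the even levels $4,6,\dots$ up to $\bar k$.
\item Slow gates at $k_0,\dots,k_n$, with $[a,b]=[0,M]$, $\gamma=1$ and
$\beta=M/2$. Call their outputs $u_0,\dots,u_n$, and put
$\bar w=(u_i-u_0)_{1\le i\le n}$.
\item Copies at the odd levels $5,7,\dots$ up to $\bar k$.
\item The program of Lemma \ref{lem:program} for
$\Psi(u)=\mathcal M^{-1}\tilde G(\bar w)$.
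\end{enumerate}
Choose $k_0$ and $\bar k$ so that parts (2) and (4) read and write only
registers in $[4,\bar k]$. By the lemma, this choice can be made independent of
$r$ and $d$. Set $N=\bar k+3$. Multiplying costs and bids by a constant only
changes the unit of time, so we may assume $c_*=\rho^{-2}$ and apply Proposition
\ref{prop:run}. In this proof $O(\cdot)$ is uniform in $h$ and $\tau$.

By (c), after part (3) register $k_i$ holds $u_i+O(h)$, and the other registers
up to $\bar k$ hold $O(h)$. By (b), the $u_i$ are $O(1)$-Lipschitz in $\tau$. For
a gate of part (4), let $\hat v(\tau)$ be its output in an exact execution from
$u(\tau)$. This function is also $O(1)$-Lipschitz.

Suppose that, from some time on, the earlier gates of part (4) are within $O(h)$
of their exact outputs. By (c), the input of the present gate is then within
$O(h)$ of its exact value. If one of its types has $v>\hat v+h$, then $v>a$ and,
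by (a), $\hat v<b$. So (b) gives
\[
v'\le-(v-\hat v-O(h))/h .
\]
The case $v<\hat v-h$ is symmetric. Hence $v=\hat v+O(h)$ after a further time
$O(h\log(1/h))$. By induction, part (4) is executed with error $O(h)$ for all
$\tau\ge\sqrt h$.

No odd register is changed before part (3). The inputs of the slow gates are
therefore $A_i=\Uin_{k_i+1}-\Uin_{k_i-1}$, and \eqref{eq:wrap} gives
\[
A_0=O(h),\qquad (A_1,\dots,A_n)=\tilde G(\bar w)+O(h).
\]
In particular $A_i+M/2\in[\frac12,M-\frac12]$. By (b), the types of the slow
gates have entered $[0,M]$ by $\tau=2\sqrt h$, and they stay there. At that time
they all have $v=O(\sqrt h)$. Afterwards, the difference $\Delta$ between two
types of one slow gate obeys $\Delta'=-\Delta+O(h)$, so it remains $O(\sqrt h)$.

Let $v_i$ be the coordinate of any type of the $i$-th slow gate, and put
$w_i=v_i-v_0$. Then $w(2\sqrt h)=O(\sqrt h)$, and for $\tau\ge2\sqrt h$
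\[
w=\bar w+O(\sqrt h),\qquad w'=\tilde G(\bar w)-w+O(h).
\]
As $\tilde G$ is Lipschitz, the claim follows for small $h$, with
$t_*=2S\sqrt h$.

With a parameter, approximate $G(w,\omega)=f(w+w^0(\omega))+w$ jointly in
$(w,\omega)$. Begin part (4) with one more gate, far from the other entries,
with zero input and $\beta=\omega$. It adds the entry $\omega$ to the list, and
the last assertion of Proposition \ref{prop:run} applies.
\end{proof}

\section{A density that runs a program}\label{sec:density}

We now prove Proposition \ref{prop:run}. Rival bids near $x/\rho$ determine the
curvature of demand near $x$. We use them to make the profit of a group of types
almost flat, so that it responds to very weak signals. When those rival bids
rise, more of them enter the window of $x$, and the marginal profit at $x$
falls. This failure of complementarity supplies the negative feedback needed for
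copies.

\subsection{The construction}
Multiplying $K$ or the measure of types by a constant only changes the unit of
time. So we do not require total mass one, and we normalize $K$ so that, inside
the window,
\begin{equation}\label{eq:Ky}
K_y(x,y)=\frac{j}{\sqrt{xy}}\Big(\frac{2\sqrt{xy}}{x+y}\Big)^3 .
\end{equation}
Thus $\sqrt{xy}\,K_y$ equals $j$ on the diagonal and $1$ at both edges.

\subsubsection*{Inhibitors}
Replace each copy of level $k$ by a string of \emph{inhibitors} of level $k$,
each with an output in $[-h,h]$. The output of the copy is the sum of theirs.
The input $A$ of an inhibitor is the value of $U_k-U_{k-2}$ just before it.

By \eqref{eq:input}, this input involves only outputs of lower level and earlier
outputs of level $k$. Treat the copies by increasing level, and in program order
within a level. The first input of a string then has a bound $B\ge1$ independent
of $h\le1$. We give the string $\lceil2B/h\rceil$ inhibitors, so its output is
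at most $2B+1$ in size. The sum of the absolute values of all outputs is thus
bounded independently of $h$. Gates and inhibitors are called \emph{units}.

\subsubsection*{Parameters}
After $h$ we choose, in this order, a large number $R$ for each inhibitor, and
small numbers $\vartheta$, $m$, $L$ and $\eta$. We use three conventions.
\begin{itemize}
\item $C_0$ and the constants in $\asymp$ depend only on $\rho$ and the original
program.
\item $C$ and the constants in $O(\cdot)$ may depend on everything except $L$
and $\eta$.
\item $o(1)$ refers to $\eta\to0$ with everything else fixed.
\end{itemize}
A number $\theta\rho^k$ with $\theta$ near $1$ has level $k$ and \emph{phase}
$\theta$. Give the units phases in $(1,1+\vartheta)$ that increase in program
order. Take $3m$ smaller than the gaps between these phases and than their
distance to $1$.

\subsubsection*{Cells}
A \emph{cell} $I$ is a finite measure, of mass $\mu_I$, on the set of bids. It
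describes a group of types by their \emph{rest bids}. The \emph{root} is a unit
atom at $1$.

A unit of level $k$ and phase $\theta$ is an atom at $\theta\rho^k$, with
\[
\text{mass }\ \frac{q\zeta\rho^{-k/2}}{L}\qquad\text{and coordinate }\
v=\frac{q\,(x\rho^{-k}-\theta)}{L}.
\]
Here $q=\nu\gamma\rho^{3k/2}$ for a gate, $q=h$ for an inhibitor, and $\zeta$ is
fixed below. Cells other than units are \emph{passive}. Every cell of level
$k\ge1$ has \emph{children} of level $k-1$.
\begin{itemize}
\item An inhibitor has two children: a density, called its \emph{block}, and an
atom.
\item A gate or a block has one child, its \emph{shaper}, which is a density
plus an atom.
\item The cells that are not units, blocks or the root are \emph{rigid}. A rigid
cell of level $k\ge1$ has one child, an atom.
\end{itemize}
The descendants of a unit of phase $\theta$ will have phases $\theta+O(L)$, with
one exception. The atom of an inhibitor and its descendants will lie within
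$O(L)$ of a phase in $(\theta+m/2,\theta+2m)$. So the order of the cells on the
line is known in advance.

Number the cells of level at least $1$ from $1$ to $\bar n$, going upwards. Put
$\Lambda_I=\eta^{i}$ for the $i$-th cell, and $\Lambda_I=1$ at level $0$. Set
\[
\zeta=\eta^{\bar n+1},\qquad \tau=\zeta t/L .
\]
For an inhibitor $I$ and its block, write $\lambda=\Lambda_I/(m^2R)$.

The \emph{model demand} of $I$ is $Q_I(x)=\sum_J\int K(x,y)\,J(\mathrm dy)$,
with one modification. If $I$ is the shaper of a gate or the block of an
inhibitor, that unit is counted with the constant $\max K$ in place of $K(x,y)$.
Put
\[
V_I(x,c)=Q_I(x)+(x-c)Q_I'(x).
\]
Each unit and each block has a \emph{plateau} $[x_-,x_+]$, a base cost $c_I$ and
a function $\psi_I$:
\begin{center}
\begin{tabular}{llll}
 & phases of the plateau & phase of $c_I$ & $\psi_I$\\ \hline
gate & $\theta+[a,b]L/q$ & $\theta+aL/q-L$ &
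$\psi_I'=\zeta\rho^{-k/2}(\beta-v)/\gamma$\\
inhibitor & $\theta+[-L,L]$ & $\theta-m$ & $0$\\
block & $\theta+[-2L,2L]$ & $\theta-4L$ & $-\lambda(x-c_I)^2$
\end{tabular}
\end{center}
For a gate, the derivative is taken in $x$, and $\psi_I(x_-)=0$.

We construct the children from the highest cell downwards. For fixed $L$, the
children of $I$ get masses of order $\Lambda_I$. Every cell above them is a unit
or a child of a cell above $I$. Such a cell is therefore already constructed,
and has mass $o(\Lambda_I)$. In particular $\mu_I=o(\Lambda_I)$. The cells below
the children contribute nothing to $Q_I$ near $I$.

If $I$ is rigid, with level $k\ge1$ and highest phase $\theta_+$, its child has
mass $\Lambda_I$ and phase $\theta_++kL$. The other children are given by the
next lemma, in which $u=x-c_I$ and $u_+=x_+-c_I$.

\begin{lemma}[Shaping]\label{lem:shape}
Let $I$ be a unit or a block. There are a density $g$ on $[x_-/\rho,x_+/\rho]$
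and an atom of mass $\mu$ at a point $y_0$ that make
\begin{equation}\label{eq:shape}
(x-c_I)Q_I(x)=\Lambda_I+\psi_I(x)\quad\text{on the plateau.}
\end{equation}
They satisfy $g(x/\rho)\asymp\Lambda_I/u^3$, $\mu\asymp\Lambda_I/u_+^2$ and
$\frac34u_+<\rho y_0-x_+<\frac32u_+$.
\end{lemma}

\begin{proof}
Subtract from $(\Lambda_I+\psi_I)/u$ the contribution of the cells already
constructed, which is smooth on the plateau. The remainder $\tilde Q$ is
$\Lambda_I/u+o(\Lambda_I)$ in $C^2$.

By \eqref{eq:markup}, there is a unique pair $(\mu,y_0)$ such that
$\mu K(\cdot,y_0)$ has the same value and slope as $\tilde Q$ at $x_+$. It
satisfies the stated bounds, because $u_+\le C_0m$. It remains to match second
derivatives:
\[
\frac{\alpha_1}{\rho x}\,g(x/\rho)+\int_{x/\rho}^{x_+/\rho}K_{xx}(x,y)g(y)\dd y
=\tilde Q''(x)-\mu K_{xx}(x,y_0).
\]
The right side equals $2\Lambda_I/u^3$, with relative error at most $C_0m+o(1)$.
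The integral operator has norm $O(L)$, and $u$ varies by a factor $O(1)$ on the
plateau. So the Neumann series gives a unique continuous solution. It is
positive and has the stated size.
\end{proof}

It follows that a shaper or a block $J$ has density at most $C\mu_J/L$. For a
block,
\begin{equation}\label{eq:blockgain}
\mu_J/\lambda=O(L).
\end{equation}

\subsubsection*{Costs}
The types of a unit $I$ have nominal cost $c_I$. A passive type with rest bid
$x^*$ has nominal cost $c=x^*+Q_I(x^*)/Q_I'(x^*)$, so that $V_I(x^*,c)=0$. By
\eqref{eq:markup} and \eqref{eq:shape}, these costs are as follows.
\begin{itemize}
\item The root has cost $1-2rd+o(1)$. The other costs at level $0$ are within
$C_0\vartheta$ of it.
\item In a rigid cell of level $k\ge1$, a type of rest phase $\theta^*$ has cost
phase $2\theta^*-\theta_+-kL+O(L^2)$. In particular, if $k\ge2$, the child of
that cell has cost phase $\theta_++L+O(L^2)$.
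\item In a block, $c-c_I=2\lambda u^*/(\Lambda_I/u^{*2}+\lambda)=o(1)$, where
$u^*=x^*-c_I$.
\end{itemize}
Add to the nominal cost an independent perturbation whose density is smooth, and
positive exactly on $(-\zeta^2,\zeta^2)$. Let $p_0$ be the normalized density of
the resulting costs, and let $\varepsilon=\zeta^2$. Since
$1-2rd=4/(1+\rho)^2>\rho^{-2}$, the support of $p_0$ is inside $\T$.

From now on, a type of a cell carries its rest bid, its nominal cost and its
perturbation. It bids according to the solution of \eqref{eq:dyn} for $p$. The
output of a unit is the average over its types of $[v]_a^b$, where
$[a,b]=[-h,h]$ for an inhibitor.

\subsubsection*{Territories}
At level $k\ge1$, the \emph{territory} of a cell is the smallest interval that
contains its rest bids, its nominal costs and its plateau if it has one,
enlarged by $L/4$ in phase on each side. At level $0$, it is the interval of
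radius $L/4$ around the rest bid.

Say that a gate or a block is \emph{in contact} with its shaper, and an
inhibitor with its block. For any other pair of cells, the locations listed
above show that no edge of the window of a point of one territory meets the
other territory. The atom of a shaper is at least $L/2$ in phase from the
territory of its parent.

There are rates $\lambda_I$, equal to $\lambda$ for blocks and to $\Lambda_I/C$
for other cells, such that
\begin{equation}\label{eq:restore}
\partial_xV_I(x,c)\le-\lambda_I
\end{equation}
almost everywhere on the territory of $I$, except on the plateau of a unit. At
level $0$ this follows from \eqref{eq:diag}. For the other rigid cells, and off
the plateaus, we have $|Q_I''|\le C_0|Q_I'|$ and $|x-c|\le C_0m$. So
$\partial_xV_I=2Q_I'+(x-c)Q_I''\le Q_I'$. For an inhibitor this gives the more
precise bound
\begin{equation}\label{eq:wall}
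\partial_xV_I\le-\Lambda_I/(C_0m^2)=-R\lambda/C_0\quad\text{off the plateau.}
\end{equation}
On the plateau of a block, \eqref{eq:shape} gives
\begin{equation}\label{eq:soft}
\partial_xV_I=-2\lambda-2(c-c_I)\Lambda_I/u^3
\in\big[-2\lambda-4\lambda(u^*/u)^3,\,-2\lambda\big].
\end{equation}

\subsection{The passive cells settle}
For a passive cell, let $D_I(t)$ be the supremum over its types of the distance
between the bid and the rest bid. For a unit, let it be the supremum of the
distance to the plateau. Let $\mathcal D=\sum\mu_ID_I$, where the sum is over
the passive cells other than the root.

\begin{lemma}[Settling]\label{lem:settle}
For $\tau\ge2\sqrt\eta$, every cell has $D_I\le C\zeta/\lambda_I=o(1)$, and
$\mathcal D=O(L\zeta)$. At $\tau=2\sqrt\eta$, every type of a gate has
$v=a+O(L)$.
\end{lemma}

\begin{proof}
\emph{Step 1: level $0$.} Fix a bounded interval of time $t$, and let
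$\eta\to0$. The total mass outside the root is $o(1)$. So the bids of the root
stay within $o(1)$ of the solution of
\[
\dot X=\pi_x(X,X,1-2rd),\qquad X(0)=1-2rd .
\]
By \eqref{eq:diag}, $X$ increases to $1$. Since $\pi_{xx}<0$ near the diagonal,
the limiting trajectories of the other level $0$ types stay within
$C_0\vartheta$ of $X$ and tend to their rest bids. Types of higher level never
bid below their costs. The root is therefore below their windows, and they move
by $o(1)$.

Hence there is a time $t_1$, independent of $\eta$, at which $D_I\le L^2$ at
level $0$ and all other types are within $o(1)$ of their costs.

\emph{Step 2: differential inequalities.} From $t_1$ on, and as long as all types
stay in their territories, a type of $I$ with nominal cost $c$ obeys
\begin{equation}\label{eq:motion}
\dot x=V_I(x,c)+\sum_J\Delta_J+O(\zeta^2).
\end{equation}
Here $\Delta_J$ is the actual contribution of $J$ minus its contribution to
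$V_I$. The last term covers the perturbation of the cost and the difference
$p-p_0$.

If $J$ is a unit, then $|\Delta_J|\le C\mu_J\le C\chi$, where $\chi=\zeta/L$. If
$J$ is passive, then
\begin{equation}\label{eq:passive}
|\Delta_J|\le C\mu_JD_J,
\end{equation}
unless $I$ is an inhibitor and $J$ is its block. Without contact, this follows
directly from \eqref{eq:split}. With contact, the mass of $J$ that has crossed
the edge of the window is at most $C\mu_JD_J/L$; an atom can cross only if
$D_J\ge L/2$. In \eqref{eq:split} this mass is multiplied by $1-c/x=O(L)$.

In the excluded case,
\begin{equation}\label{eq:edge}
\Delta_J=-\alpha_1(1-c_I/x)\,\Omega(x)+O(\mu_JD_J),
\end{equation}
where $\Omega(x)$ is the actual mass of the block above $x/\rho$ minus its rest
mass there. The rest bids of the block fill $[x_-/\rho,x_+/\rho]$. So
$\Omega\ge0$ for $x\ge x_+$, and $\Omega\le0$ for $x\le x_-$. As
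$x\ge c_I-\zeta^2$, the first term of \eqref{eq:edge} points towards the
plateau, up to $O(\zeta^2)$.

For the root, \eqref{eq:diag} gives $0<\pi_{xy}<-\pi_{xx}$. This absorbs its
interaction with itself, at the price of a smaller constant rate. Thus, in the
sense of upper Dini derivatives,
\begin{align*}
\dot D_{\rm root}&\le-\lambda_{\rm root}D_{\rm root}+C(\mathcal D+\chi),\\
\dot D_I&\le-\lambda_ID_I+C(\mathcal D+D_{\rm root}+\chi)
\qquad(I\ne{\rm root}).
\end{align*}

\emph{Step 3: the feedback is weak.} Let $E=\mathcal D+\mu_*D_{\rm root}$, where
$\mu_*>0$ is a small constant. Then
\begin{equation}\label{eq:D}
\dot D_I\le-\lambda_ID_I+C_I(E+\chi),
\end{equation}
where $C_{\rm root}$ does not depend on $\mu_*$. In the sums below, which run
over the passive cells, give the root the weight $\mu_*$ in place of its mass.
Measure time from $t_1$. Variation of constants gives
\[
E\le E_0+W*(E+\chi),\qquad
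E_0=\sum\mu_ID_I(t_1)e^{-\lambda_It},\qquad W=\sum\mu_IC_Ie^{-\lambda_It}.
\]
The ratio $\mu_I/\lambda_I$ is $o(1)$ for rigid cells, and $O(L)$ for blocks by
\eqref{eq:blockgain}. Choosing $\mu_*$, then $L$, then $\eta$ small, we obtain
$\int W\le1/4$. A block has $D_I(t_1)=O(L)$, so we also obtain
$\int E_0=O(L^2)$.

Let $\lambda_*$ be the smallest rate of any cell. Then
$\lambda_*\ge\zeta/(C\eta)$ and $\int We^{\lambda_*t/2}\le1/2$. Iterating the
inequality for $E$ gives
\begin{equation}\label{eq:E}
E\le\chi+E_1,\qquad \int_0^\infty E_1=O(L^2),\qquad
0\le E_1\le Ce^{-\lambda_*t/2}.
\end{equation}

\emph{Step 4: no type leaves its territory.} At level $0$, \eqref{eq:D} and
\eqref{eq:E} give $D_I\le O(L^2)+C\chi/\lambda_*=O(L^2)+o(1)$. At higher levels
no type exits below, since bids are at least costs. The excess of a bid over its
rest bid, or over $x_+$ for a unit, starts at zero and also satisfies
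\eqref{eq:D}. So it stays below $O(L^2)+o(1)<L/4$. The estimates therefore hold
for all time.

\emph{Step 5: conclusion.} A duration $\sqrt\eta$ in $\tau$ corresponds to
$\lambda_*t\ge L/(C\sqrt\eta)$, which makes the exponentials smaller than any
power of $\eta$. Hence $D_I\le C\chi/\lambda_I=o(1)$ for $\tau\ge\sqrt\eta$.

From then on, each unit $J$ bids within $O(L)$ of its rest bid, and so
$|\Delta_J|\le C\mu_JL\le C\zeta$. This also holds in the case of contact,
because $\max K-K$ and $x-c$ are then both $O(L)$. Repeating Step 3 from
$\tau=\sqrt\eta$ with $\chi=\zeta$ gives $D_I\le C\zeta/\lambda_I$ for
$\tau\ge2\sqrt\eta$. Summing gives $\mathcal D=O(L\zeta)$.

Finally, a type of a gate with $x\ge x_-$ has $\dot x\le C(E+\zeta/L)$. By
\eqref{eq:E}, the integral of this bound up to $\tau=2\sqrt\eta$ is
$O(L^2)+o(1)$. So $v=a+O(L)$ at that time.
\end{proof}

\subsection{Proof of Proposition \ref{prop:run}}
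\begin{proof}
Let $\tau\ge2\sqrt\eta$, and consider a type of a unit or a block $I$ of level
$k$. The root is below its window. By Lemma \ref{lem:settle}, the passive cells
contribute $O(L\zeta)$ to $\sum_J\Delta_J$, apart from the first term of
\eqref{eq:edge}.

Among the units not in contact with $I$, the window contains those of level $k$,
the earlier ones of level $k+1$ and the later ones of level $k-1$. For a unit of
level $k'$ and output $\bar v$, the mass times the mean displacement is
$\zeta\rho^{k'/2}(\bar v+o(1))$. By \eqref{eq:Ky}, the derivative
$\pi_{xy}=K_y+(x-c)K_{xy}$ is within $C_0\vartheta$ of $j\rho^{-k}$ if $k'=k$,
and of $\rho^{-(k+k')/2}$ if $k'=k\pm1$. By \eqref{eq:input}, all these
contributions add up to
\begin{equation}\label{eq:signal}
\zeta\rho^{-k/2}\,(U_{k+1}-U_{k-1}+e),\qquad |e|\le C_0\vartheta+O(L)+o(1).
\end{equation}
For a block, the registers are evaluated just before its inhibitor. We choose
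$\vartheta$, $L$ and $\eta$ so that $|e|\le h^2$.

\emph{Gates.} We have $\mathrm dv/\mathrm d\tau=q\rho^{-k}\dot x/\zeta$. On the
plateau, $V_I(x,c_I)=\psi_I'(x)$. Off the plateau, by \eqref{eq:restore}, it
equals its value at the nearest endpoint plus a term that points inwards. With
\eqref{eq:signal} and $D_I=o(1)$, this gives (b). Lemma \ref{lem:settle} and (b)
give (a). The outputs of the gates are $C_0/h$-Lipschitz in $\tau$.

\emph{Speed of the inhibitors.} Take an inhibitor $I$ of level $k$, with input
$A$ and block $J$. Its own contribution to the motion of $J$ is at most
$C_0\mu_IL\le C_0h\zeta$ in size. By \eqref{eq:signal} at level $k-1$, each type
of the block satisfies
\begin{equation}\label{eq:block}
\dot y=V_J(y,c)+\zeta\rho^{-(k-1)/2}(A+e),\qquad |e|\le C_0h .
\end{equation}
By \eqref{eq:soft}, it follows that $D_J\le C_0\zeta/\lambda$ for
$\tau\ge3\sqrt\eta$. Each type of the inhibitor satisfies
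\begin{equation}\label{eq:inh}
\dot x=V_I(x,c_I)-\alpha_1(1-c_I/x)\,\Omega(x)+e',\qquad |e'|\le C_0\zeta .
\end{equation}
Here $1-c_I/x\asymp m$, and the density of the block is $g\asymp\Lambda_I/m^3$.
So $(1-c_I/x)g\asymp R\lambda$. On the plateau, $V_I=0$ and
$|\Omega|\le D_J\max g$. Hence the output is $C_0R$-Lipschitz for
$\tau\ge3\sqrt\eta$.

Consequently $A$ has a Lipschitz constant $\ell\ge1$ that depends only on $C_0$,
on $h$, and on the numbers $R$ of the inhibitors placed lower on the line. We
choose the numbers $R$ from the lowest inhibitor upwards.

\emph{Sign of the inhibitors.} Fix $C_1\ge2$, depending only on the program and
$\rho$, such that $A\ge(C_1-1)h$ makes the last term of \eqref{eq:block} at
least $h\zeta$, and symmetrically for negative $A$. Suppose that
$A(\tau)\ge C_1h$ at some $\tau\ge2h$. That term is then at least $h\zeta$
throughout $[\tau-h/\ell,\tau]$.

Put $\xi=h\zeta/(8\lambda)=o(1)$. Within $o(1)$ of the rest bid $y^*$,
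\eqref{eq:soft} gives $-7\lambda\le\partial_yV_J<0$. So $\dot y\ge h\zeta/8$
whenever $y\le y^*+\xi$. A type of the block has at most $C_0\zeta/\lambda$ to
travel to reach $y^*+\xi$, which takes a time $o(1)$ in $\tau$. Therefore all
types of the block have $y\ge y^*+\xi$ on $[\tau-h/(2\ell),\tau]$, and
$\Omega\ge0$ there.

During this interval, consider a type of the inhibitor with $v\ge-h/2$. There
are two cases.
\begin{itemize}
\item If $x\le x_++\rho\xi/2$, the types of the block with
$y^*\in(x/\rho-\xi,x/\rho]$ have entered its window. So
$\Omega\ge\frac\xi2\min g$, while $V_I\le0$.
\item If $x>x_++\rho\xi/2$, then \eqref{eq:wall} gives
$V_I\le-R\lambda\xi/C_0$.
\end{itemize}
In both cases \eqref{eq:inh} gives $\dot x\le-Rh\zeta/C_0+C_0\zeta$. Choose $R$
so large that this implies $\mathrm dv/\mathrm d\tau\le-4\ell$. Since
$v\le h+o(1)$, every type has $v\le-h/2$ at time $\tau$. So the output lies in
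$[-h,-h/2]$. Symmetrically, if $A(\tau)\le-C_1h$, it lies in $[h/2,h]$.

\emph{Copies.} Each inhibitor of a string adds its output to $A=U_k-U_{k-2}$. By
the last step, it replaces $|A|$ by at most $\max(|A|-h/2,(C_1+1)h)$. After
$\lceil2B/h\rceil$ inhibitors, $|A|\le(C_1+1)h$. This is (c).

\emph{Dependence on $\beta$.} All the estimates are uniform when one constant
$\beta$ ranges over a compact interval. It enters only through $\psi_I$ for one
gate. The solutions in Lemma \ref{lem:shape} are unique and continuous in their
data, so the cells and the nominal costs vary continuously. The smoothed density
$p_0$ is then continuous in $L^1$. The unit of time $S$ varies only through the
total mass, which is also continuous. The costs and coordinates of the gates do
not change.
\end{proof}

\subsection{Remarks}\label{sec:remarks}
The kernel satisfies the monotonicity and scaling assumptions of \cite{HJ}. What
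fails, at the lower edge of the window, is increasing differences and concavity.

The masses of the cells are successive powers of a small number, and the bids
that carry the motion vary by $O(L)$. So the theorems rule out convergence
results that hold for all smooth positive densities, or for an $L^1$-dense set
of densities. They do not say that the failure is large. They do not cover a
density that is fixed while $r\to0$, and they do not contradict the experiments
of \cite{HJ}. We make no claim about the number of equilibria of these games.

\section{Conclusion and possible extensions}

In the two-node market, convergence from truthful bids cannot be extended from a
bid ratio of at most $\min(\rho,2)$ to a cost ratio of $\rho^{N_0}$ without an
assumption on the density. On wide enough intervals, the dynamic approximates
any admissible differential equation. We have not computed $N_0$, and the
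smallest exponent at which convergence fails is unknown. It would also be useful
to know whether a shape condition, such as log-concavity of the density,
restores convergence when corner solutions are allowed.

\end{document}
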